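# Limits on Pseudo-Independence in Gates with Biased Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Single link search cannot learn pseudo-independent models, and a parity gate with $n$ fair inputs defeats every lookahead of fewer than $n$ links. We show that for digital gates this worst case depends on the inputs being fair. Consider a digital gate, possibly with a noisy output, whose $n$ independent binary inputs have arbitrary marginals other than $1/2$. We prove that the output is dependent on some set of at most $0.614n+1$ inputs.

The bound improves to $\lceil n/2\rceil$ if the marginals are all equal, if each is irrational or has an odd denominator, or if the gate is balanced. It is $n/2+O(n/\log n)$ if the marginals are all different. In each of these four cases we construct, for even $n$, gates that require $n/2$ links. The bounds concern exact independence. They yield a multi-link search that recovers the inputs of such a gate from among independent candidates.

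## 1 INTRODUCTION

Algorithms that learn belief networks usually grow a structure one link at a time. Xiang, Wong and Cercone [Xiang 96] showed that four such algorithms fail on *pseudo-independent* (PI) models, whose variables look independent in small groups although they are jointly dependent. They recommended a multi-link lookahead whenever prior knowledge does not exclude these models, and developed this approach in [Xiang 97].

The cost of a lookahead is exponential in the number of links, so it matters how many links are needed. Theorem 1 of [Xiang 96] gives the worst possible answer. Its models are noisy parity gates with fair inputs, and all $n$ inputs must be examined together. That paper also gives a three-variable PI model with marginals 0.6, 0.4 and 0.2. This suggests that its theorem might extend to digital gates with marginals other than $1/2$. We ask how far such an extension can go.

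Define the *depth* of a gate as the size of the smallest set of inputs on which its output is statistically dependent. For fair inputs, the depth minus one is the order of correlation immunity [Siegenthaler 84], and unbalanced gates have depth at most $2n/3$ [Fon-Der-Flaass 07].

The general results for biased inputs rely on some freedom in the marginals. The depth is 1 outside a set of marginals of measure zero [Mossel 04]. Learning also becomes easier if the marginals are randomly perturbed [Kalai 09] or can be altered by the learner [Lantz 07, Hellerstein 09]. The closest result is that of Arpe and Mossel [Arpe 08]: among any $t$ different values of a marginal shared by all inputs, one gives depth at most $\lceil n/t\rceil$. None of these bounds the depth at a single, arbitrarily given vector of biased marginals.

In this paper we obtain such bounds from the arithmetic of the marginals. Table 1 lists them for digital gates. In each of its last four rows, depth $n/2$ is attained for every even $n$. We do not know whether the constant in the first row can also be lowered to $1/2$.

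Table 1: Depth of a digital gate with $n$ independent inputs, none of marginal $1/2$.

| Further assumption | The depth is at most |
|---|---|
| None | $0.614\,n+1$ |
| The marginals are all different | $n/2+O(n/\log n)$ |
| The marginals are all equal | $\lceil n/2\rceil$ |
| Each marginal is irrational or has an odd denominator | $\lceil n/2\rceil$ |
| The gate is balanced | $\lfloor n/2\rfloor$ |

Section 2 fixes the terminology. Section 3 constructs deep gates. Section 4 proves the upper bounds, allowing also for fair inputs and for finer conditional probability tables. Section 5 applies them to multi-link search, and Section 6 discusses what remains open.

## 2 TERMINOLOGY

Let $X_1,\dots,X_n$ be independent binary variables with marginals $p_i=P(X_i=1)\in(0,1)$, and write $p=(p_1,\dots,p_n)$. An input is *fair* if $p_i=1/2$. We denote the number of fair inputs by $n_0$. Fractions are in lowest terms, and $\log$ has base 2.

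A binary variable $Y$ is the output of an *$M$-step gate* if
$$P(Y=1\mid X=x)=\alpha+\beta f(x),$$
where $\beta\neq0$ and $f:\{0,1\}^n\to\{0,1,\dots,M\}$ is not constant. For instance, any non-constant table whose entries have two decimal places is a 100-step gate.

A *digital gate* is a 1-step gate, that is, a Boolean function followed by an optional noisy channel. It is *balanced* if $P(f(X)=1)=1/2$.

The *depth* $d$ is the least size of a set $S$ such that $Y$ is not independent of $X_S=(X_i)_{i\in S}$. Any $d$ of the $n+1$ variables are then mutually independent, while the whole collection is not. The models in Theorem 1 of [Xiang 96] are digital gates with $d=n=n_0$. The model in its Table 2 is a 3-step gate with $d=n=2$.

We identify a function $G$ on $\{0,1\}^\nu$ with the unique multilinear polynomial that agrees with it there. We call $G$ *integral* if its values on $\{0,1\}^\nu$, or equivalently its coefficients, are integers. Its largest absolute value on $\{0,1\}^\nu$ is $\|G\|$. At any point $t\in\mathbb C^\nu$ there is a unique expansion
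$$G(u)=\sum_S c_S\prod_{i\in S}(u_i-t_i).\tag{1}$$

For $G\ne0$, the *order* $\operatorname{ord}_tG$ is the least $|S|$ with $c_S\neq0$. Orders add when polynomials in disjoint variables are multiplied. Fixing the value of one variable lowers the order by at most one, provided the result is not zero. When $G$ involves only some of the inputs, $\operatorname{ord}_pG$ refers to the corresponding coordinates of $p$.

The following link between dependence and the expansion (1) is standard; see [Arpe 08].

**Lemma 1** *The depth of an $M$-step gate is $d=\operatorname{ord}_p(f-f(p))$. There is a nonzero integral $G$ in $n-1$ of the variables with $\|G\|\le M$ and $\operatorname{ord}_pG\ge d-1$.*

Proof:

Expand $f$ at $p$ as in (1). Taking the conditional expectation given $X_S$ retains exactly the terms indexed by subsets of $S$. Hence $Y$ is independent of $X_S$ if and only if $c_T=0$ for every nonempty $T\subseteq S$. For the second claim, choose a variable $u_j$ on which $f$ depends and let $G=f|_{u_j=1}-f|_{u_j=0}$. □

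## 3 DEEP GATES

We first show that depth about $n/2$ is available without fair inputs.

**Theorem 2**

**(a)** *If $n-n_0$ is even, there is a balanced digital gate with $n$ inputs, exactly $n_0$ of them fair, whose depth is $(n+n_0)/2$. The other marginals can be taken all equal to $1/\sqrt2$, or all different and rational.*

**(b)** *If $0\le s\le n$ and $n-s$ is even, there is a $2^{s+1}$-step gate with all marginals $1/3$ and depth $(n+s)/2$.*

**(c)** *For any rational marginals with denominators at most $b$, there is a 2-step gate of depth at least $n/2-z$, where $z=\sqrt{(n/2)\ln(4n\log 2b)}$.*

Part (a) manufactures one fair bit from two biased ones. Part (b) buys depth with a finer table. Part (c) shows that depth near $n/2$ needs no special relation among rational marginals. Its proof is the pigeonhole argument of Siegel's lemma.

Proof:

(a) Group the biased inputs in pairs, and give each pair marginals $\theta$ and $1/(2\theta)$ for some $\theta\in(1/2,1)$. We may use $\theta=1/\sqrt2$ throughout, or a different rational $\theta<1/\sqrt2$ for each pair. Let $f$ be the parity of the fair inputs and of the conjunctions of the pairs. Then
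$$1-2f=\prod_{i\text{ fair}}(1-2u_i)\prod_{\text{pairs }\{i,j\}}(1-2u_iu_j).$$
Every factor has order 1 at $p$. Thus $f(p)=1/2$ and $d=n_0+(n-n_0)/2$.

(b) Group the last $n-s$ inputs in pairs and put
$$g=\prod_{i\le s}(3u_i-1)\prod_{\text{pairs }\{i,j\}}(u_i-u_j).$$
Then $\|g\|=2^s$ and $\operatorname{ord}_pg=(n+s)/2$. Take $f=g+2^s$.

(c) We may assume $z<n/2$. Expand each of the $2^{2^n}$ Boolean functions at $p$. Each coefficient has absolute value at most $2^n$ and becomes an integer when multiplied by the product of the denominators. It therefore has at most $2(2b)^n+1\le(2b)^{2n}$ possible values.

By Hoeffding's inequality, the number of sets $S$ with $|S|<n/2-z$ is at most
$$2^ne^{-2z^2/n}=\frac{2^n}{4n\log 2b}.$$
The list of coefficients indexed by these sets thus has at most $2^{2^{n-1}}$ possible values. Two different Boolean functions $f_1$ and $f_2$ must share a list. Their difference is nonzero and has order at least $n/2-z>0$. Take $f=f_1-f_2+1$. □

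As an example with odd $n$, take three inputs of marginal $1/3$, and let $Y=1$ when exactly one input is 1. Then
$$P(Y=1\mid X_i=0)=P(Y=1\mid X_i=1)=4/9,$$
and the depth is $2=\lceil 3/2\rceil$.

Any upper bound below $n$ requires a restriction on the table. Indeed, $P(Y=1\mid x)=\frac12+\frac12\prod_i(x_i-p_i)$ has depth $n$ for all marginals.

## 4 LIMITS ON DEPTH

By Lemma 1, it suffices to bound the order at $p$ of an integral polynomial with small values. We treat irrational and rational marginals by different arguments and then combine them.

### 4.1 IRRATIONAL MARGINALS

A polynomial with rational coefficients has the same order at $p$ as at every conjugate of $p$. We show that it cannot have high order at all of these points, even though two conjugates may agree in many coordinates.

The next lemma is a special case of the theorem of Faltings and Wüstholz on tensor products of filtered spaces [Faltings 94]. We give a direct proof.

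**Lemma 3** *Let $G\ne0$ be multilinear in $\nu$ variables. Let $t^1,\dots,t^{2e}\in\mathbb C^\nu$ be a list of points such that, in each coordinate, no value occurs more than $e$ times. Then*
$$\sum_{j=1}^{2e}\operatorname{ord}_{t^j}G\le e\nu.$$

Proof:

Fix a coordinate $i$. For numbers $s_1,\dots,s_{2e}$, consider the equations
$$A(s_j)=t_i^{\,j}\,B(s_j)\qquad(j=1,\dots,2e)\tag{2}$$
in two polynomials $A$ and $B$ of degree less than $e$. This is a square linear system, and its determinant is a polynomial in $s_1,\dots,s_{2e}$.

The determinant is not identically zero. To see this, list the indices so that equal values of $t_i^{\,j}$ are consecutive, and pair position $h$ with position $h+e$. The two values in each pair differ. Give the two indices of each pair a common number $s_j$, using different numbers for different pairs. Then (2) forces $A$ and $B$ to vanish at $e$ different points, so $A=B=0$.

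We can therefore choose distinct $s_1,\dots,s_{2e}$ at which the determinants for all $\nu$ coordinates are nonzero. Choose $y$ with $G(y)\neq0$. Solving for the lower coefficients, we obtain for each $i$ polynomials
$$A_i(s)=y_is^e+\cdots,\qquad B_i(s)=s^e+\cdots$$
that satisfy (2). Since $G$ is multilinear,
$$R(s)=G\Big(\frac{A_1(s)}{B_1(s)},\dots,\frac{A_\nu(s)}{B_\nu(s)}\Big)\prod_iB_i(s)$$
is a polynomial. It has degree $e\nu$ and leading coefficient $G(y)$.

Expanding $G$ at $t^j$ gives
$$R=\sum_Sc_S\prod_{i\in S}(A_i-t_i^{\,j}B_i)\prod_{i\notin S}B_i .$$
By (2), $R$ has a zero of multiplicity at least $\operatorname{ord}_{t^j}G$ at $s_j$. The multiplicities sum to at most $e\nu$. □

**Lemma 4** *Let $G\neq0$ be multilinear with rational coefficients, and let $t_1,\dots,t_\nu$ be irrational. Then $\operatorname{ord}_tG\le\nu/2$.*

Proof:

Let $K=\mathbb Q(t_1,\dots,t_\nu)$. Let $z=(z_1,\dots,z_r)$ be a transcendence basis of $K$, possibly empty, and put $e=[K:\mathbb Q(z)]$.

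Choose $2r$ algebraically independent complex numbers, forming two tuples $z'$ and $z''$. Each of the maps $z\mapsto z'$ and $z\mapsto z''$ extends to exactly $e$ embeddings of $K$ in $\mathbb C$. Applying them to $t$ gives a list of $2e$ points. The coefficients in (1) are rational polynomials in $t$, so $G$ has order $\operatorname{ord}_tG$ at each of these points.

It remains to check the hypothesis of Lemma 3. Suppose $t_i$ is algebraic of degree $h\ge2$. Its minimal polynomial remains irreducible over $\mathbb Q(z)$, so each of its conjugates occurs $2e/h\le e$ times in the list.

Suppose $t_i$ is transcendental, so that all its images are transcendental. The first $e$ images are algebraic over $\mathbb Q(z')$ and the last $e$ over $\mathbb Q(z'')$. No transcendental number is algebraic over both fields, since $\mathbb Q(z',z'')$ would then have transcendence degree at most $2r-1$. Again no value occurs more than $e$ times.

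Lemma 3 now gives $2e\operatorname{ord}_tG\le e\nu$. □

We can thus remove the irrational marginals at a cost of $1/2$ each.

**Lemma 5** *Let $G\ne0$ be integral, and let $I$ be the set of its variables with irrational marginals. These variables can be fixed at values in $\{0,1\}$ so that the resulting polynomial $G'$ is nonzero and*
$$\operatorname{ord}_pG\le\operatorname{ord}_pG'+|I|/2.$$

Proof:

Expand in the other variables only:
$$G=\sum_{S\cap I=\emptyset}C_S(u_I)\prod_{i\in S}(u_i-p_i).$$
Each $C_S$ has rational coefficients. Choose a smallest $S$ with $C_S\neq0$, and fix $u_I$ at a point of $\{0,1\}^I$ where $C_S$ is nonzero. Then $\operatorname{ord}_pG'=|S|$. Also $\operatorname{ord}_pG\le|S|+\operatorname{ord}_pC_S$, and Lemma 4 bounds the last term by $|I|/2$. □

### 4.2 ARBITRARY MARGINALS

We assign a cost $\lambda$ to each marginal. An irrational marginal has cost $1/2$. For a fraction $a/b$, put $m=\max(a,b-a)$ and
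$$\lambda(a/b)=\frac{\log b}{\log b+\log m}.\tag{3}$$
In particular, $\lambda(1/2)=1$.

The next proof eliminates one variable at a time. A step that contributes to the order divides the size of the polynomial by $m$. Any other step multiplies it by at most $b$. The size of a nonzero integral polynomial can never fall below 1.

**Lemma 6** *Let $G\ne0$ be integral with $\|G\|\le M$, and let $p_1,\dots,p_\nu$ be rational. Then*
$$\operatorname{ord}_pG\le\sum_i\lambda(p_i)+\log M.$$

Proof:

Write $p_i=a_i/b_i$, $m_i=\max(a_i,b_i-a_i)$ and $w_i=\log(b_im_i)$. Number the variables so that $1\le w_1\le\dots\le w_\nu$. Starting from $G_0=G$, we define nonzero integral polynomials $G_i(u_{i+1},\dots,u_\nu)$ and numbers $\epsilon_i\in\{0,1\}$.

If $G_{i-1}(p_i,\cdot)$ is not the zero polynomial, put $\epsilon_i=0$ and
$$G_i=b_i\,G_{i-1}(p_i,\cdot)=(b_i-a_i)\,G_{i-1}(0,\cdot)+a_i\,G_{i-1}(1,\cdot).$$
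Then $G_i$ is integral, $\|G_i\|\le b_i\|G_{i-1}\|$, and $\operatorname{ord}_pG_{i-1}\le\operatorname{ord}_pG_i$.

Otherwise put $\epsilon_i=1$ and define $G_i$ by
$$G_{i-1}=(b_iu_i-a_i)\,G_i.$$
Setting $u_i=0$ and $u_i=1$ shows that $a_iG_i$ and $(b_i-a_i)G_i$ are integral. The two multipliers are coprime, so $G_i$ is integral. Moreover, $\|G_i\|=\|G_{i-1}\|/m_i$ and $\operatorname{ord}_pG_{i-1}=1+\operatorname{ord}_pG_i$.

Since $G_\nu$ is a nonzero constant, $\operatorname{ord}_pG\le\sum_i\epsilon_i$. In both cases,
$$\log\|G_i\|\le\log\|G_{i-1}\|-w_i(\epsilon_i-\lambda(p_i)).$$
As $\|G_j\|\ge1$, it follows that for every $j$,
$$\sigma_j:=\sum_{i\le j}w_i(\epsilon_i-\lambda(p_i))\le\log M.$$

We now sum by parts, with $1/w_{\nu+1}$ read as 0. By our numbering, the weights below are nonnegative, so
$$\sum_i(\epsilon_i-\lambda(p_i))=\sum_j\sigma_j\Big(\frac1{w_j}-\frac1{w_{j+1}}\Big)\le\frac{\log M}{w_1}\le\log M.\qquad\square$$

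**Theorem 7** *For arbitrary marginals, every $M$-step gate has depth*
$$d\le1+\sum_{i=1}^n\lambda(p_i)+\log M.$$

Proof:

Take $G$ from Lemma 1 and $G'$ from Lemma 5. Since $G'$ is integral and $\|G'\|\le M$, Lemma 6 applies to it. Adding the bounds gives the result. □

**Corollary 8** *Every $M$-step gate satisfies*
$$d\le1+n_0+\frac{\log3}{\log6}\,(n-n_0)+\log M,\qquad\text{where }\frac{\log 3}{\log 6}<0.614.$$
*If the marginals are all different, then $d\le n/2+O(n/\log n)+\log M$, with an absolute constant.*

Proof:

If $a/b\neq1/2$, then $b\ge3$ and $m\ge(b+1)/2$. The concave function $b^{\log_32}$ equals $(b+1)/2$ at $b=1$ and $b=3$, so it is at most $(b+1)/2$ for $b\ge3$. Hence $\log m/\log b\ge\log_32$, and (3) gives $\lambda(a/b)\le\log3/\log6$.

For the second claim, $m\ge b/2$ gives
$$\lambda(a/b)\le\frac12+\frac1{4\log b-2}.$$
At most $n^{2/3}$ different fractions in $(0,1)$ have $b\le n^{1/3}$, and each costs at most 1. Every other marginal costs at most $1/2+O(1/\log n)$. □

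### 4.3 MARGINALS WITH A COMMON PRIME

A rational point has no conjugates other than itself. Under the following assumption, a corner of the cube can serve as one.

**Assumption 1** *There is a prime $\ell$ such that, for every rational $p_i\neq1/2$, the numerator of $p_i$ or of $1-p_i$ is divisible by $\ell$.*

The assumption places no condition on irrational or fair inputs. It holds with $\ell=2$ if the remaining marginals have odd denominators, because one of $a$ and $b-a$ is even when $b$ is odd. It also holds if all marginals are equal, because $\max(a,b-a)\ge2$ when $a/b\neq1/2$.

**Lemma 9** *Let $G\ne0$ be integral with $\|G\|\le M$. Suppose $p_1,\dots,p_\nu$ are rational, differ from $1/2$, and satisfy Assumption 1. Then $\operatorname{ord}_pG\le(\nu+\log M)/2$.*

Proof:

Replacing $u_i$ by $1-u_i$ where necessary, we may assume that $\ell$ divides the numerator of every $p_i$. It then divides none of their denominators. Hence the coefficients $c_S$ of $G$ at $p$ are fractions with denominators prime to $\ell$.

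Let $k=\operatorname{ord}_pG$, and let $x\in\{0,1\}^\nu$ have $h<k$ ones. When (1) is evaluated at $x$, every term with $c_S\ne0$ contains at least $k-h$ factors $-p_i$. The integer $G(x)$ is therefore divisible by $\ell^{k-h}$. Since $|G(x)|\le M$, we have $G(x)=0$ whenever $h<k-\log M$.

The coefficient of $\prod_{i\in S}u_i$ in $G$ is an alternating sum of values $G(x)$ with the ones of $x$ contained in $S$. Thus $\operatorname{ord}_0G\ge k-\log M$. The points $0$ and $p$ differ in every coordinate, so Lemma 3 with $e=1$ gives $2k-\log M\le\nu$. □

**Theorem 10** *Under Assumption 1, every $M$-step gate has depth*
$$d\le\frac{n+n_0+1+\log M}{2}.$$

Proof:

Take $G$ from Lemma 1, and suppose $n_0'\le n_0$ of its variables are fair. Fix these at values in $\{0,1\}$ that leave a nonzero polynomial. This lowers the order by at most $n_0'$. Lemmas 5 and 9 then give
$$d-1\le n_0'+\frac{n-1-n_0'+\log M}{2}.\qquad\square$$

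For digital gates with $n-n_0$ even, Theorem 2(a) attains the integer part of this bound. Theorem 2(b) comes within 1 of it, so the coefficient of $\log M$ is also exact.

Theorem 10 covers the marginals 0.6, 0.4 and 0.2 in Table 2 of [Xiang 96]. An $M$-step gate that extends that example to depth $n$, with input marginals drawn from these values, must have $M\ge2^{n-1}$.

### 4.4 BALANCED GATES

For balanced gates the exact bound holds with no assumption on the marginals.

**Theorem 11** *Every balanced digital gate has depth $d\le(n+n_0)/2$.*

Proof:

The polynomial $1-2f$ has values $\pm1$ and order $d$ at $p$. Fix the fair inputs at arbitrary values in $\{0,1\}$. We obtain a function $g$ of $\nu=n-n_0$ variables, with values $\pm1$ and order $k\ge d-n_0$. It suffices to show that $2k\le\nu$.

Put $\omega_i(0)=(1-p_i)^2$ and $\omega_i(1)=-p_i^2$, and consider
$$Q=\sum_{x\in\{0,1\}^\nu}g(x)^2\prod_i\omega_i(x_i).$$
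Since $g(x)^2=1$, we have $Q=\prod_i(1-2p_i)\neq0$.

Now expand both factors $g$ at $p$. For each pair of sets $S$ and $T$, the sum over $x$ factors over the coordinates. A coordinate $i\in S\cap T$ contributes
$$p_i^2\,\omega_i(0)+(1-p_i)^2\,\omega_i(1)=0.$$
If $2k>\nu$, any two sets with nonzero coefficients intersect. This gives $Q=0$, a contradiction. □

## 5 BEHAVIOR OF MULTI-LINK SEARCH

Suppose $Y$ has $N$ mutually independent binary candidate parents. An unknown set $R$ of $n$ candidates feeds an $M$-step gate with output $Y$, and $f$ depends on each member of $R$.

We use the entropy metric of [Herskovits 90]. The *$k$-link search* starts with the parent set $\Pi=\emptyset$. It repeatedly adds a smallest set $S$ of at most $k$ new candidates whose *gain*
$$H(Y\mid X_\Pi)-H(Y\mid X_{\Pi\cup S})$$
is positive, and it stops when no such set exists. With exact probabilities and $k<d$, it finds no parents at all.

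**Proposition 12** *Let $k$ be the integer part of the bound in Theorem 7, or of the bound in Theorem 10 if the inputs satisfy Assumption 1, or any larger integer. With exact probabilities, the $k$-link search returns $R$.*

*Now fix $k$, the gate and its input marginals, and require estimated gains to exceed a sufficiently small positive constant. Then the search returns $R$ with probability at least $1-1/N$, from $O(\log N)$ independent cases and in time $O(N^k\log N)$. The threshold and the implied constants depend on the fixed quantities.*

Proof:

Suppose $\Pi\subseteq R$. The candidates outside $R$ are jointly independent of $(X_R,Y)$, so $S$ and $S\cap R$ have the same gain. A smallest set of positive gain therefore lies in $R$.

If $\Pi\neq R$, some configuration of $X_\Pi$ leaves $f$ non-constant. Conditioning on it gives an $M$-step gate on $R\setminus\Pi$ with unchanged marginals. Removing inputs preserves Assumption 1 and increases neither bound. This gate thus has depth at most $k$. The configuration has positive probability, so some set of at most $k$ inputs has positive gain. Hence the search stops exactly at $R$, after at most $n$ additions.

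For the second claim, let $\gamma$ be the least positive gain over all $\Pi,S\subseteq R$, and fix a threshold in $(0,\gamma)$. There are $O(N^k)$ pairs with $\Pi\subseteq R$ and $|S|\le k$. Each gain is a uniformly continuous function of a table on at most $n+k+1$ binary variables.

By Hoeffding's inequality and a union bound, $O(\log N)$ cases place every estimate on the correct side of the threshold with probability at least $1-1/N$. The search then behaves as it does with exact probabilities. □

For a noisy digital gate with no fair input, the exponent of $N$ is thus at most $0.614n+1$. Under Assumption 1 it is at most $\lceil n/2\rceil$. For comparison, Valiant's algorithms for fair inputs use fast matrix multiplication to reach exponents of about $0.8n$ with noise and $0.6n$ without [Valiant 15].

## 6 REMARKS

The extreme behavior of the models in [Xiang 96] requires fair inputs or a very fine table. By Corollary 8, a gate of depth $n$ must satisfy
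$$\log M\ge0.386\,(n-n_0)-1.$$
Knowing that the parents are independent and biased, and that the table is coarse, therefore shortens the necessary lookahead by a constant fraction. By Theorem 2, this knowledge cannot shorten it below about $n/2$.

For digital gates with no fair input, the worst-case ratio of depth to $n$ lies asymptotically between $1/2$ and $\log3/\log6$. We have not closed this gap. A gate of depth greater than $\lceil n/2\rceil$ would have to be unbalanced, and its rational marginals would have to violate Assumption 1 for every prime.

Our bounds show that a dependence exists, but not that it is strong. For a parity gate whose marginals approach $1/2$, the dependence on every proper subset of the inputs tends to zero. The sample size in Proposition 12 therefore cannot be uniform in the marginals. We have also assumed independent binary parents, and we make no claim for dependent or multi-valued ones.
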